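# How Far Does a Generalized Margin Maximizer Move? A Sharp Law for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the linear classifiers that separate a dataset, the generalized margin maximizer (GMM) picks the one that minimizes a convex potential. Its limiting test error is known. We ask how firmly the potential holds this classifier in place. For Gaussian data with $p\asymp n$ and an arbitrary norm with a non-degenerate solution, we find the angle through which the classifier turns when samples are added. The formula includes the leading constant, holds down to a single sample, and comes from one scalar equation in the proximal operator. The same equation gives the order of the radius of the set of nearly optimal classifiers. For every such norm, one margin-violating sample turns the classifier by an angle of order between $n^{-1/2}$ and $n^{-1/3}$. Giving up a fraction $\varepsilon$ of the margin allows an angle of order between $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$. The $\ell_2$-GMM has exponent $1/2$, the $\ell_1$- and $\ell_\infty$-GMM have exponent $1/3$, and every intermediate power of $n$ occurs. One violating sample brings at least $cn^{2/3}$ new features into the $\ell_1$-GMM.

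## 1 Introduction

Separable data admit many perfect classifiers, and a learning rule has to choose one. Salehi, Abbasi and Hassibi [1] proposed choosing with a convex potential adapted to the structure of the signal. They computed the resulting test error and compared the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms.

The test error does not say how sharply the choice is made. This matters when the data are updated, when an algorithm only approximately maximizes the margin, and when the selected features are interpreted. We show that potentials whose errors differ by constant factors can differ in these respects by powers of $n$.

### 1.1 Prior work

Sharp error formulas are known for the max-margin classifier [2, 3], for the $\ell_1$ margin [4], and for general potentials [1]. They describe one optimizer at a time, on a scale of order one.

Quantitative stability theory mostly relies on curvature, as in uniform stability [5] and leave-one-out analysis in high dimensions [6]. For the $\ell_2$ margin there is an exact update formula if the other support vectors do not change [7]. For $\ell_1$ methods, worst-case stability fails [8].

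Aldous and Percus [9] proposed classifying random optimization problems by how the cost grows with the distance from the optimum. Their mean-field calculations and simulations gave exponent 3 for matching and the traveling salesman problem. Chatterjee and Ray [10] proved qualitative stability for many random problems. Marginal stability of piecewise linear problems is also a theme in the physics of jamming [11]. We know of no earlier sharp rate for a non-Euclidean margin, or of a law covering all norms.

Our method combines the Kac–Rice formula with Gaussian comparison after conditioning on a solution. Celentano, Fan and Mei [12] used this combination to prove local convexity of a smooth free energy, and a conditional Gordon inequality appears in [13].

### 1.2 Summary of contributions

Theorem 1 gives the response of the GMM to new samples, and Theorem 2 gives the size of the nearly optimal set. Neither assumes that the norm is smooth, strictly convex, separable or permutation invariant. The universal exponent $1/3$ comes from the samples close to the margin, which resist motion even when the potential has no curvature.

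Section 2 sets up the model, Section 3 states the results, and Section 4 evaluates them for specific norms. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $x_\pm=\max(\pm x,0)$. The proximal operator is $\mathrm{Prox}_{f}(v)=\arg\min_x f(x)+\frac12\|x-v\|^2$.

Constants $c,C>0$ depend only on the fixed parameters, and $X\asymp Y$ means $cY\le X\le CY$. The symbol $L$ denotes a deterministic factor $n^{o(1)}$ that may change between lines. An event is *overwhelming* if it fails with probability smaller than every power of $1/n$.

### 2.2 Mathematical setup

As in [1], the samples are independent, $x_i\sim\mathcal N(0,I_p/p)$, and $y_i\in\{\pm1\}$ equals $1$ with probability $\rho(x_i^Tw^\star)$. We make three assumptions.

- The signal strength $\kappa=\|w^\star\|/\sqrt p$ has a finite positive limit, and $p/n\to\delta>\delta^*$, the separability threshold of [1].
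- The function $\log(\rho(x)+1-\rho(-x))$ is Lipschitz, as it is for the logistic link.
- The potential $\psi$ is a norm, possibly depending on $n$. After rescaling, $\|x\|\le\psi(x)\le n^K\|x\|$ for a fixed $K$.

Let $A$ have rows $A_i=\sqrt p\,y_ix_i$. The GMM direction is the unit vector $w$ maximizing the $\psi$-margin $\min_i\langle A_i,w\rangle/\psi(w)$. Its Euclidean margin and slacks are
$$k=\min_i\langle A_i,w\rangle,\qquad r=Aw-k\mathbf 1.$$
Optimality provides a unit vector $\lambda\ge0$ and a number $\tau>0$ with
$$\lambda_ir_i=0,\qquad z:=A^T\lambda\in\tau\,\partial\psi(w).$$
Put $\Lambda=\|\lambda\|_1$, so that $\tau\psi(w)=\langle z,w\rangle=k\Lambda$. Let $m$ be the number of support vectors.

Now draw $j$ more samples. Let $w^+$ be the new GMM direction, let $\theta$ be its angle with $w$, and record the margin violations
$$b_i=(k-\langle A_{n+i},w\rangle)_+,\qquad 1\le i\le j.$$
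If $b=0$, then $\theta=0$.

> **How does $\theta$ depend on the violations $b$ and on the potential $\psi$?**

## 3 Main Results

Put $u=w^\star/\|w^\star\|$, $\alpha=\langle w,u\rangle$ and $\sigma=\sqrt{1-\alpha^2}$. Define $\beta>0$ and $a>0$ by
$$\beta\langle z,w-\alpha u\rangle+\beta^2\sigma^2=m,\qquad a=m/\beta.$$
Then $w=\mathrm{Prox}_{(\tau/\beta)\psi}(w+z/\beta)$, which is a finite-sample form of the proximal representation in [1]. We measure the density of samples just outside the margin by
$$N=n^{1/4}\,\#\{i:0<r_i\le n^{-1/4}\}.$$

**Definition 1.** For $t\ge0$ and an independent $h'\sim\mathcal N(0,I_p)$, let
$$\Delta_t=\mathrm{Prox}_{(\tau/\beta)\psi}\big(w+(z+th')/\beta\big)-w.$$
With expectations over $h'$ only, and $C_*=\frac13\sqrt{2/\pi}$, set
$$s(t)=\big(\mathbb E\|\Delta_t\|^2\big)^{1/2},\qquad D(t)=a\,\mathbb E\langle\Delta_t,\;th'-\beta\Delta_t\rangle+C_*N\,s(t)^3.$$

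The first term of $D$ is nonnegative because proximal operators are firmly nonexpansive. It vanishes if the proximal operator acts as an orthogonal projection at this scale. The second term accounts for samples that enter or leave the set of support vectors.

Fix $\varkappa\in(0,1/4)$ and $k_0>0$. The results below hold on the event $\{k>k_0\}$, apart from an event of probability $o(1)$, uniformly in $\psi$.

### 3.1 Response to new samples

**Theorem 1.** Let $1\le j\le n^{1-\varkappa}$. If $b\ne0$ and $t$ is the smallest root of
$$D(t)=\|b\|^2,$$
then
$$\theta=(1+o(1))\,s(t).$$
The maximal $\psi$-margin drops by the fraction $(1+o(1))\|b\|^2/(2ak\Lambda)$.

**Remark 1.** The condition $k>k_0$ says that the margin-one solution in [1] has norm $O(\sqrt p)$, which is the regime described there. It holds with high probability, for small $k_0$, in all the examples of Section 4. By exchangeability, Theorem 1 also describes deleting $j$ of $n+j$ samples.

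### 3.2 Nearly optimal classifiers

Let $\theta_{\max}(\varepsilon)$ be the largest angle between $w$ and a classifier whose $\psi$-margin is at least $1-\varepsilon$ times the maximum.

**Theorem 2.** Let $n^{-3/2+\varkappa}\le\varepsilon\le n^{-\varkappa}$, and let $t$ be the smallest root of $D(t)=n\varepsilon$. Then $\theta_{\max}(\varepsilon)\asymp s(t)$.

In the relevant range the proofs give $N\asymp n$, $s(t)\asymp t$ and $D(t)\le Cnt^2$. Hence:

**Corollary 1 (Universal bounds).** Under the same conditions,
$$\frac{c\|b\|}{\sqrt n}\le\theta\le C\Big(\frac{\|b\|^2}{n}\Big)^{1/3},\qquad c\,\varepsilon^{1/2}\le\theta_{\max}(\varepsilon)\le C\varepsilon^{1/3}.$$

## 4 GMM for Various Structures

Here we also assume $\|w^\star\|_4^4=O(p)$, which holds with high probability for the three signal distributions in [1]. Each statement holds with probability $1-o(1)$, for $j$ and $\varepsilon$ as above.

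### 4.1 Max-margin classifier ($\ell_2$-GMM)

**Corollary 2.** For $\psi=\|\cdot\|_2$,
$$\theta^2=(1+o(1))\frac{\|b\|^2}{p-m},\qquad \theta_{\max}(\varepsilon)\asymp\varepsilon^{1/2}.$$

The first formula agrees with the classical calculation in which the support vectors are held fixed [7].

### 4.2 Sparse classifier ($\ell_1$-GMM)

Let $N'=n^{1/4}\#\{l:0<\sqrt m\,|w_l|\le n^{-1/4}\}$ be the density of weights that are close to vanishing.

**Corollary 3.** For $\psi=\|\cdot\|_1$, we have $N'\asymp n$ and
$$\theta^3=(1+o(1))\,3\sqrt{\frac\pi2}\;\frac{\|b\|^2}{N+N'},\qquad \theta_{\max}(\varepsilon)\asymp\varepsilon^{1/3}.\tag{1}$$
More generally, for $\psi=\|\cdot\|_1+\varrho\sqrt p\,\|\cdot\|_2$ with $\varrho=\varrho_n\in[0,1]$,
$$\|b\|^2=(1+o(1))\Big[(\|w\|_0-m)\,\theta^2+C_*(N+N')\,\theta^3\Big],\tag{2}$$
and $\theta\asymp\min\{(\|b\|^2/n)^{1/3},\ \|b\|/\sqrt{n\varrho}\}$.

The displacement in (1) grows like $\|b\|^{2/3}$, so no linear influence function describes it. By (2), the quadratic stiffness is the excess of selected features over support vectors. For one sample it takes over at $\varrho\asymp n^{-1/3}$.

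**Lemma 1 (Change of support).** For $\psi=\|\cdot\|_1$, at least $c\,(n\|b\|)^{2/3}$ coordinates vanish in $w$ but not in $w^+$.

In particular, a simplex method started at the old solution needs at least this many pivots to reach the new one.

### 4.3 Binary classifier ($\ell_\infty$-GMM)

**Corollary 4.** For $\psi=\|\cdot\|_\infty$, (1) holds with
$$N'=n^{1/4}\#\{l:0<\sqrt m\,(\|w\|_\infty-|w_l|)\le n^{-1/4}\}\asymp n.$$

## 5 Conclusion and Future Directions

The proximal operator that determines the error of a GMM also determines its sensitivity, through its failure to be an orthogonal projection at small scales. Theorem 1 is sharp, while Theorem 2 gives only the order and Lemma 1 only a lower bound. Finding their constants remains open, as do non-Gaussian data and potentials that are not norms.

# Appendix

## A Proof of Theorems 1 and 2

The proof has three steps.

1. We condition on the solution and show that the rest of $A$ may be treated as Gaussian, at a polynomial cost in probability (A.1, A.2).
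2. We write the loss of margin near $w$ as a min–max problem and pass to an auxiliary optimization (A.3).
3. We bound that optimization from both sides with explicit test vectors and read off the angle (A.4, A.5).

The tools (T1)–(T5) are stated in Appendix C.

### A.1 Conditioning on the solution

**General position.** The maximal margin is the value of a bilinear game between the unit ball of $\psi$ and the simplex. It is Lipschitz in $A$, hence almost everywhere differentiable. Its derivative in a direction $E$ is the max–min of $\langle\lambda,Ex\rangle$ over the optimal sets [14]. Taking $E=\mathbf 1e^T$ and then $E=ew^T$, with $e$ arbitrary, shows that $w$ and $\lambda$ are almost surely unique on separable data.

If $\lambda_i=0$, the other rows determine $w$ and $k$, so $r_i$ has no atoms. Thus $I:=\operatorname{supp}\lambda=\{i:r_i=0\}$ almost surely.

Until the end of A.5 we take $\psi$ polyhedral. No constant will depend on its number of faces. Let $\mathcal L$ be the span of the face whose cone contains $w$ in its relative interior, and write $\psi=\langle e,\cdot\rangle$ on this cone, with $e\in\mathcal L$. Uniqueness makes $B=A_I|_{\mathcal L}$ injective, and having more than $\dim\mathcal L$ active constraints is a null event. So $B$ is an invertible $m\times m$ matrix.

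**A priori bounds.** Put $V=Au$ and $F(x)=\rho(\kappa x)+1-\rho(-\kappa x)\le2$. Each row has density $F(\langle x,u\rangle)$ with respect to the standard Gaussian measure. Let $\Omega$ be the event
$$\|A\|\le C\sqrt n,\qquad \|V_\pm\|\ge c\sqrt n,\qquad \|A^Tx\|\ge c\sqrt n\|x\|\ \text{ for all }x\ge0.$$
It has probability $1-o(1)$. Only the last part needs comment. The definition of $\delta^*$ gives an $x_0\ge0$ with $\mathbb E(x_0V_1+Z)_-^2<\delta$, where $Z$ is an independent standard normal. By (T1), conditionally on $V$, all unit vectors $x\ge0$ then satisfy
$$\sqrt{1+x_0^2}\,\|A^Tx\|\ge\sqrt n\Big(\sqrt\delta-\sqrt{\mathbb E(x_0V_1+Z)_-^2}-o(1)\Big).$$

On $\Omega$ the maximal Euclidean margin is at least $c$, so $cn^{-K}\le k\le C$. Since $Aw\ge0$, we have $\|(\alpha V)_-\|\le C\sigma\sqrt n$, and so $\sigma\ge c$. It follows that $a,\beta\le C\sqrt n$, and that $a,\beta,\Lambda,\tau$ all lie in $[n^{-C},n^C]$.

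**The record.** Let $u'=(u-\alpha w)/\sigma$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\lambda^\perp$ and $\{w,u'\}^\perp$. We call $X=(w,\lambda,Aw,V,z)$ the *record*. It determines
$$R:=A-\Pi_1A\Pi_2=A(I_p-\Pi_2)+\lambda z^T\Pi_2.$$
Under the law $\mathbb P_X$, the matrix $A$ equals $R+\Pi_1G\Pi_2$ with $G$ standard Gaussian, and any additional rows are drawn independently given $X$. Finally, define
$$v=z+\beta w,\quad \gamma=\langle v,u\rangle,\quad h=v-\gamma u,\qquad q=Aw-a\lambda,\quad g=(q-\alpha V)/\sigma.$$
Expanding the squares and using the definition of $\beta$ gives
$$\langle h,\beta w\rangle=m,\qquad \|V\|^2+\|g\|^2+\|h\|^2=\|R\|_F^2+2m.\tag{3}$$

Let $\mathbb Q$ be the law under which $V$ has its true distribution and $g\in\mathbb R^n$, $h\in\mathbb R^p$ are standard Gaussian, all three being independent.

**Lemma 2.** (a) Every event $\mathcal B$ satisfies $\mathbb P(\Omega\cap\mathcal B)\le n^C\sup_X\mathbb P_X(\mathcal B)^{1/2}$.

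(b) If $\mathcal E$ is overwhelming under $\mathbb Q$, then with probability $1-o(1)$ the actual triple $(V,g,h)$ is within distance $n^{-20}$ of $\mathcal E$.

*Proof.* Fix $I$ and the face. We use the following coordinates on records:

- $\hat w=w/k\in\mathcal L$, and $\hat z=z/\tau\in\partial\psi(w)\subset e+\mathcal L^\perp$;
- $\hat\lambda=\lambda/\Lambda$ in the simplex on $I$, and $(A\hat w)_{I^c}$;
- $V$, in the hyperplane $\langle V,\lambda\rangle=\langle z,u\rangle$.

Regard $A$ as standard Gaussian with the weight $\prod_iF(V_i)$. Apply (T2) to the equation $B\hat w=\mathbf 1$. Conditionally on it, apply (T2) to the component of $B^T\hat\lambda=e/\psi(\hat w)$ orthogonal to $w$. The two Jacobians are $|\det B|$ and $|\det B|\,\|\hat w\|/\sqrt m$.

For fixed $w,\lambda$, the variables $Aw$, $(I_p-ww^T)A^T\lambda$, $\Pi_1Au'$ and $\Pi_1A\Pi_2$ are independent standard Gaussians in their respective spaces. Therefore
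$$\mathbb P(\Omega\cap\mathcal B)\le n^C\sum_{I,\text{ face}}\int\varpi(X)\,\mathbb E_X\big[(\det B)^2\mathbf 1_{\Omega\cap\mathcal B}\big]\,dX,$$
$$\varpi(X)=k^n\sigma^{-n}\Lambda^m\tau^{p-m}(2\pi)^{-n-p/2}\exp(-\|R\|_F^2/2)\prod_iF(V_i).$$
The integral is restricted to records that obey the a priori bounds.

*The determinant.* Suppose $m>4$. Under $\mathbb P_X$, compressing $B$ to suitable subspaces of dimension $m-2$ gives a standard Gaussian matrix. By interlacing, $(\det B)^2$ is at most $\|B\|^8$ times the sum of the squared $(m-4)$-minors of that matrix. There are at most $m^4$ such minors, and a Gaussian determinant of order $l$ has fourth moment $l!(l+2)!/2$. By Cauchy–Schwarz,
$$\mathbb E_X\big[(\det B)^2\mathbf 1_{\Omega\cap\mathcal B}\big]\le n^Cm!\,\mathbb P_X(\mathcal B)^{1/2}.$$
For $m\le4$ this bound is immediate.

It now suffices to prove, for every $\mathcal E$, that
$$\sum_{I,\text{ face}}\int m!\,\varpi(X)\,\mathbf 1\{\operatorname{dist}((V,g,h),\mathcal E)>n^{-20}\}\,dX\le n^C\,\mathbb Q(\mathcal E^c).\tag{4}$$
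Indeed, (4) gives (b), and the case $\mathcal E=\emptyset$ gives (a).

*The change of variables.* We have
$$g=c_1A\hat w-c_2\hat\lambda-(\alpha/\sigma)V,\qquad h=c_3\hat z+c_4\hat w-\gamma u,$$
where $(c_1,c_2,c_3,c_4)=(k/\sigma,\ a\Lambda/\sigma,\ \tau,\ \beta k)$. Split the records into polynomially many cells on which $m$ is fixed and $\log c_i$, $\alpha/\sigma$ and $\gamma$ vary by at most $n^{-K'}$.

On one cell, freeze these coefficients. Replace $\hat\lambda$ by $(1+x_1)\hat\lambda$ and $V$ by $V+x_2\lambda$, with $x_1,x_2\in[0,n^{-K'}]$. This defines a map $(X,x_1,x_2)\mapsto(V^\circ,g^\circ,h^\circ)$. For a large constant $K'$, the image point is within $n^{-20}$ of $(V,g,h)$. Since $\log F$ is Lipschitz, the $\mathbb Q$-densities at the two points agree up to a constant factor.

The map is injective, even across different sets $I$ and faces. Monotonicity of $\partial\psi$ recovers $(\hat w,\hat z)$ from $h^\circ$. Complementarity then recovers $A\hat w$, $\hat\lambda$ and $x_1$ from $(V^\circ,g^\circ)$. The hyperplane equation recovers $x_2$.

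Up to a polynomial factor, its Jacobian is
$$c_1^{n-m}c_2^mc_3^{p-m}c_4^m=k^n\sigma^{-n}\Lambda^m\tau^{p-m}m^m.$$
By (3) and Stirling's formula, $m!\,\varpi$ is at most $n^C$ times this Jacobian times the $\mathbb Q$-density. Integrating over $x_1,x_2$ and summing over the cells proves (4). ∎

### A.2 Regular records

Note that $a\lambda=(k-q)_+$ and $r=(q-k)_+$. Write $d_t=\beta\Delta_t$.

**Lemma 3.** With probability $1-o(1)$ the record is *regular*, meaning that it has the following properties.

**(R1)** $m,N\asymp n$ and $a,\beta,\Lambda,\|z\|\asymp\sqrt n$. Also $\sigma\ge c$, $k\le C$, and the entries of $V$, $Aw$ and $\sqrt n\lambda$ are bounded by $L$.

**(R2)** For some $N_0=(1+o(1))N$, both signs, and all $x>0$,
$$\#\{i:0<\pm(q_i-k)\le x\}=N_0x+O(nx^2+L\sqrt n).$$

**(R3)** Some $\chi\in[-1,1]^n$ supported on $I$ satisfies $\langle\lambda,\chi\rangle=0$ and $\langle\lambda\circ\chi,Au'\rangle\ge c\sqrt n$.

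**(R4)** With overwhelming probability over $h'$, for all $t\in[n^{-3},1]$ and $x\in\{u,w,z/\sqrt n\}$,
$$|\langle d_t,x\rangle|\le L(t+\sqrt n\,t^2),\qquad |\langle d_t,h'\rangle-mt|\le Lt(\sqrt n+nt^2).$$

*Proof.* By (T5) and Lemma 2(b), the entries of $V$ and $g$ are at most $L$. For the same reason, the counting functions of $V_i$ and of $q_i=\alpha V_i+\sigma g_i$ are within $L\sqrt n$ of $n$ times the distribution functions of $V_1$ and $\alpha V_1+\sigma Z$.

The density of $\alpha V_1+\sigma Z$ has a bounded derivative and is bounded below on bounded intervals. This gives (R2). It also shows that at least $cn$ of the $q_i$ are below $-1$, so $m\ge cn$ and $a\Lambda\ge cn$. With $a\beta=m$ and the a priori bounds, (R1) follows.

For (R3), let $V_*$ be a $\lambda$-weighted median of the $V_i$. On $I$, put $\chi_i=\operatorname{sign}(V_i-V_*)$, choosing the value at ties so that $\langle\lambda,\chi\rangle=0$. Then
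$$\langle\lambda\circ\chi,Au'\rangle=\sigma^{-1}\sum_i\lambda_i|V_i-V_*|.$$
At most $2xn+o(n)$ indices have $|V_i-V_*|\le x$. For a small constant $x$, Cauchy–Schwarz bounds their total weight by $\Lambda/2$. This proves (R3).

For (R4), first let $h$ be standard Gaussian, and fix $\tau$, $t$ and $|\gamma|\le C\sqrt n$. Put $v=h+\gamma u$ and $P=\mathrm{Prox}_{\tau\psi}$, so that $d_t=P(v+th')-P(v)$. The vector $h+th'$ is $\sqrt{1+t^2}$ times a rotation of $h$ towards $h'$. By (T3), any fixed 1-Lipschitz function therefore changes by at most $L(t+\sqrt n\,t^2)$ between $v$ and $v+th'$, overwhelmingly.

Apply this to $\langle P(\cdot),u\rangle$, $\|P(\cdot)\|$ and $\|\cdot-P(\cdot)\|$, and expand the squares. We obtain
$$|\langle d_t,x\rangle|\le L(\sqrt n\,t+nt^2)\quad\text{for }x\in\{\sqrt n\,u,\ P(v),\ v-P(v)\}.\tag{5}$$
Next apply (T4) twice, first in $h'$ with $h$ fixed, and then in $(h+th')/\sqrt{1+t^2}$:
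$$\langle h',d_t\rangle/t=\operatorname{div}P(v+th')+O(L\sqrt n),$$
$$\langle h+th',P(v+th')\rangle=(1+t^2)\operatorname{div}P(v+th')+O(L\sqrt n).$$
By (5), the left side of the second line is $\langle h,P(v)\rangle+O(L(\sqrt n+nt^2))$. Hence $\langle h',d_t\rangle/t$ equals $\langle h,P(v)\rangle$ with the same error.

All these quantities are polynomially Lipschitz in $h,\gamma,\log\tau$ and $t$, so a polynomial net makes the bounds uniform in the parameters. By Markov's inequality they are overwhelming in $h'$ for an overwhelming set of $h$. Lemma 2(b) transfers them to the actual record, where $\langle h,P(v)\rangle=m$ by (3). ∎

Property (R4), Cauchy–Schwarz and $\|d_t\|\le t\|h'\|$ give
$$s(t)\asymp t,\qquad cnt^3\le D(t)\le Cnt^2\qquad(n^{-3}\le t\le n^{-c}).\tag{6}$$
The upper bound on $D$ holds for all $t\le1$.

### A.3 Finding the auxiliary optimization

Fix a regular record. Append $j\ge0$ rows to $A$, and condition on their components along $w$ and $u'$, which we assume to be at most $L$. Pad $\lambda$ and $\chi$ with zeros. The enlarged matrix is again of the form $\bar A=R+\Pi_1G\Pi_2$ under $\mathbb P_X$, with $R$ and $\Pi_1$ defined as before. Put $\bar r=\bar Aw-k\mathbf 1$.

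Define the convex function
$$\mathrm{Gap}(x)=\tau\psi(x)-\Lambda\min_i(\bar Ax)_i.$$
The ratio $\mathrm{Gap}(x)/(\tau\psi(x))$ is the fraction of the original maximal margin that $x$ loses. We call it the *loss* of $x$.

Let $f(x)=\tau\psi(x)-\langle z,x\rangle$ and $\mathcal M=\{\mu:\lambda+\mu\ge0,\ \langle\mu,\mathbf 1\rangle=0\}$. Then $0\le f\le\mathrm{Gap}$, and
$$\mathrm{Gap}(w+\Delta)=\max_{\mu\in\mathcal M}\ f(w+\Delta)-\langle\mu,\bar r+R\Delta\rangle-\langle\Pi_1\mu,G\Pi_2\Delta\rangle.\tag{PO}$$
With independent standard Gaussian vectors $g'$ and $h'$, the auxiliary objective is
$$\mathcal A(\Delta,\mu)=f(w+\Delta)-\langle\mu,\bar r+R\Delta\rangle+\|\Pi_2\Delta\|\langle g',\Pi_1\mu\rangle-\|\Pi_1\mu\|\langle h',\Pi_2\Delta\rangle.\tag{AO}$$

### A.4 Analyzing the auxiliary optimization

Write $s=s(t)$ and $D=D(t)$. Call $t$ *admissible* if, for some fixed $c'>0$,
$$n^{-1}\le t\le n^{-c'},\qquad j\le n^{1-c'},\qquad D\ge n^{c'}t^2(\sqrt n+nt^2+j).$$
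For $\Delta\perp w$, write $\Delta=\eta u'+\Delta^\perp$ with $\Delta^\perp=\Pi_2\Delta$.

**Lemma 4.** Let $t$ be admissible and let $\vartheta>0$ be a small constant. The following hold with overwhelming probability over $G$.

(i) If $D\ge(1+\vartheta^2)\|b\|^2$, then some $\Delta$ with $\|\Delta\|\le2s$ has $2a\,\mathrm{Gap}(w+\Delta)\le(1+o(1))D$.

(ii) If $D=(1+o(1))\|b\|^2$, then all $\Delta\perp w$ with $\|\Delta\|\le1$ satisfy
$$\frac{2a}{D}\mathrm{Gap}(w+\Delta)\ge1+c\vartheta\,\frac{\big|\|\Delta^\perp\|-s\big|+|\eta|}{s}-C\vartheta^2,$$
with $c$ and $C$ independent of $\vartheta$.

(iii) If $j=0$, then all such $\Delta$ satisfy $\frac{2a}{D}\mathrm{Gap}(w+\Delta)\ge c\|\Delta\|/s-2$.

*Proof.* All estimates below are overwhelming in $(g',h')$. By admissibility, an error of size $Lt^2(\sqrt n+nt^2+j)$ is $o(D)$.

**Test vectors.** Put $w'=w+\Delta_t$ and $\zeta=th'-d_t$, so that $z+\zeta\in\tau\partial\psi(w')$. On the first $n$ rows, put
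$$\lambda'=(k-q+sg')_+/a,\qquad r'=(q-sg'-k)_+,\qquad \mu_0=\lambda'-\lambda,\qquad t_0=\|\mu_0\|.$$
Thus $a\mu_0=sg'+r'-r$. We claim that
$$\|d_t\|^2=\beta^2s^2+o(D),\qquad t\langle h',d_t\rangle=mt^2+o(D),\qquad as\langle g',\mu_0\rangle=ms^2+o(D),\tag{7}$$
$$a^2(t^2-t_0^2)=D+o(D),\tag{8}$$
$$\langle\zeta,w'\rangle+\langle\lambda,r'\rangle=\frac{D+o(D)}{2a},\qquad -\langle\zeta,w\rangle+\langle\lambda',r\rangle=\frac{D+o(D)}{2a}.\tag{9}$$

The first part of (7) is Gaussian concentration, and the second is (R4).

Each of $as\langle g',\mu_0\rangle$, $a\langle\lambda,r'\rangle$ and $a\langle\lambda',r\rangle$ is a sum of independent terms bounded by $s^2g_i'^2$. Each is therefore within $L\sqrt n\,s^2$ of its mean. The first mean is $s^2\sum_i\mathbb P(sZ<k-q_i)$. By the symmetry in (R2) it equals $ms^2+o(D)$, which completes (7). By (R2) again, the other two means both equal
$$N_0s^3\,\mathbb E\int_0^\infty x(Z-x)_+\,dx+o(D)=\tfrac12C_*Ns^3+o(D).$$
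It follows that $a^2t_0^2=\langle a\mu_0,sg'+r'-r\rangle=ms^2-C_*Ns^3+o(D)$. Also, (7) gives $a\langle\Delta_t,\zeta\rangle=a^2t^2-ms^2+o(D)$, both overwhelmingly and in expectation. This proves (8).

For (9), it remains to see that $\langle\zeta,w'\rangle$ and $-\langle\zeta,w\rangle$, whose sum is $\langle\Delta_t,\zeta\rangle$, are nearly equal. Since $\psi$ is a norm, $\|P(\cdot)\|$ is the distance to a convex set and $\nabla\|P\|^2=2P$. Hence
$$\beta\langle\zeta,w+w'\rangle=t\langle d_t,h'\rangle-2\int_0^t\langle d_x,h'\rangle\,dx=o(D)$$
by (R4). The range $x<n^{-3}$ is negligible.

**Overlaps.** Call a vector *flat* if it is fixed by the conditioning and its entries are at most $L$. We use only finitely many flat vectors. Put
$$\omega=L\big(t+\sqrt n\,t^2+\sqrt{jD/n}\big)\le n^{-c}\sqrt D.$$
By (R4), the vectors $d_t$, $\zeta$ and $th'$ have inner product $O(\omega)$ with $w$, $u'$ and $z/\sqrt n$. By (R2), $a\mu_0$ agrees with $sg'\circ\mathbf 1_I$ outside $L(nt+\sqrt n)$ coordinates, where the two differ by at most $Lt$. So $\mu_0$ has inner product $O(\omega)$ with each flat vector. The same holds for $b/a$, by Cauchy–Schwarz.

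**Proof of (i).** We answer every $\mu\in\mathcal M$ with $\Delta=\Delta_t$. Then $f(w')=\langle\zeta,w'\rangle$. The vector $\bar r+(r'-r,\,b)$ is nonnegative, so pairing it with $\lambda+\mu$ gives
$$-\langle\mu,\bar r+R\Delta_t\rangle\le\langle\lambda,r'\rangle+\langle\mu,Y\rangle,\qquad Y=(r'-r,\,b)-R\Delta_t-x\mathbf 1.$$
Here $x$ is arbitrary, because $\mu\perp\mathbf 1$. Choose it so that $Y\perp\lambda$:
$$x=\big(\langle\lambda,r'\rangle-\langle z,\Delta_t\rangle\big)/\Lambda=O(\omega/\sqrt n).$$
Let $s'=\|\Pi_2\Delta_t\|=s+o(D/(nt))$. By (9),
$$\mathcal A(\Delta_t,\mu)\le\frac{D+o(D)}{2a}+\|\Pi_1\mu\|\Big(\|Y+s'g'\|-\langle h',\Pi_2\Delta_t\rangle\Big).$$
The vector $Y+s'g'$ is the sum of $(a\mu_0,\ b+sg'_{\rm new})$, the vector $(s'-s)g'$, and flat vectors with coefficients $O(\omega/\sqrt n)$. Therefore
$$\|Y+s'g'\|^2=a^2t_0^2+\|b\|^2+o(D),\qquad \langle h',\Pi_2\Delta_t\rangle=at+o(D/(at)).$$
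By (8), the coefficient of $\|\Pi_1\mu\|$ is negative. The objective in (PO) is convex–concave, so we may exchange the minimum over $\|\Delta\|\le2s$ with the maximum over $\mu$. Applying (T1) to its negative proves (i).

**A common lower bound.** Let $0\le\nu\le C\sqrt D/a$ and $\iota=\pm\vartheta\sqrt D/a$. Multiply the nonnegative vector $(\lambda',\ \nu b/\|b\|)$ entrywise by $1+\iota\chi$, rescale it to have sum $\Lambda$, and call the result $\lambda+\mu$. Then $\mu\in\mathcal M$. When $j=0$, the second block is absent and $\nu=0$.

Since $\langle\lambda,\chi\rangle=0$, the rescaling factor is $1+O(\omega/\sqrt n)$. Thus
$$\mu=(\mu_0,\ \nu b/\|b\|)+\iota\,\lambda\circ\chi+O(\omega/\sqrt n)\,\lambda+\mu_{\rm rem},\qquad \|\mu_{\rm rem}\|\le C|\iota|t.$$
The overlap bounds, (7) and $\sqrt n\,t^2\le\omega$ give
$$t'^2:=\|\Pi_1\mu\|^2=t_0^2+\nu^2+O(\vartheta^2D/n),\qquad \langle g',\Pi_1\mu\rangle=\beta s+o(D/(at)),$$
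$$\langle\mu,\lambda\rangle=O(|\iota|),\qquad \langle\mu,\bar Au'\rangle=\iota\langle\lambda\circ\chi,Au'\rangle+o(\sqrt D),$$
$$-\langle\mu,\bar r\rangle=\nu\|b\|-\langle\lambda',r\rangle+o(D/a).$$

For $y\in[0,1]$, the vector $z+y\zeta$ has dual norm at most $\tau$. Since $\langle\zeta,w\rangle\le0$, this gives $f(w+\Delta)\ge\langle\zeta,w\rangle+y\langle\zeta,\Delta\rangle$. Also, $R\Delta=\eta\bar Au'+\langle z,\Delta^\perp\rangle\lambda$ for $\Delta\perp w$. Choose the sign of $\iota$ opposite to that of $\eta$. By (R3) and (9),
$$\mathcal A(\Delta,\mu)\ge\nu\|b\|-\frac{D+o(D)}{2a}+c\vartheta\sqrt D\,|\eta|+\Big(\beta s-o\big(\tfrac D{at}\big)\Big)\|\Delta^\perp\|-\langle\xi,\Delta^\perp\rangle,\tag{10}$$
where
$$\xi=t'h'-y\zeta+\langle\mu,\lambda\rangle z,\qquad \|\xi\|^2=\|t'h'-y\zeta\|^2+O(\vartheta^2D).$$
We use $\langle\xi,\Delta^\perp\rangle\le\|\xi\|\|\Delta^\perp\|$, and $\sqrt D\ge cD/(as)$, which follows from (6).

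**Proof of (ii).** Take $y=1$ and $\nu^2=(1\mp\vartheta)D/a^2$. Then
$$t-t'=\frac{(\pm\vartheta+O(\vartheta^2))D}{2a^2t},\qquad \nu\|b\|=\Big(1\mp\frac\vartheta2+O(\vartheta^2)\Big)\frac Da.$$
Since $t'h'-\zeta=d_t+(t'-t)h'$, equation (7) gives $\|\xi\|^2=\beta^2s^2-2(t-t')mt+O(\vartheta^2D)$. Hence
$$\beta s-\|\xi\|=\frac{(\pm\vartheta+O(\vartheta^2))D}{2as}.$$
Now (10) reads
$$\frac{2a}D\mathcal A\ge1\pm\vartheta\Big(\frac{\|\Delta^\perp\|}s-1\Big)+c\vartheta\frac{|\eta|}s-C\vartheta^2\Big(1+\frac{\|\Delta^\perp\|}s\Big).$$
The maximizing player moves second and can take the better sign. An application of (T1) gives (ii).

**Proof of (iii).** Take $\nu=0$ and $y=t_0/t$, which lies in $[c,1]$. Then $\|\xi\|\le y\beta s+C\vartheta^2D/(as)$. By (8), $(1-y)\beta s\ge cD/(as)$. Fix $\vartheta$ small and apply (10) and (T1). ∎

### A.5 Completing the proofs

By Lemma 2(a), the conclusions of Lemma 4 hold with probability $1-o(1)$ under the true law. This applies to any finite list of admissible values of $t$ determined by the record and $b$.

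Let $n^{-1/2+\varkappa}\le D_0\le Ln^{1-\varkappa}$. By continuity and (6), the equation $D(t)=D_0$ has a root below $n^{-\varkappa/4}$. Any $t\le n^{-\varkappa/4}$ with $D(t)\asymp D_0$ lies between $c(D_0/n)^{1/2}$ and $C(D_0/n)^{1/3}$. It is therefore admissible whenever $j\le L(1+D_0)$.

Suppose that $\|\Delta\|=o(1)$, and that $w+\Delta$ has either loss $o(1)$ or gap $o(\sqrt n)$. Then $0\le f\le\mathrm{Gap}$ and $k>k_0$ imply
$$\mathrm{loss}(w+\Delta)=(1+o(1))\,\mathrm{Gap}(w+\Delta)/(k\Lambda).\tag{11}$$

**Theorem 1.** Given $A$, the variables $\langle A_{n+i},w\rangle$ are independent copies of $\alpha V_1+\sigma Z$. With probability $1-o(1)$, the conditioned components of the new rows are at most $L$, and either $b=0$ or $j/\log n\le\|b\|^2\le j\log n$.

Apply Lemma 4(i) at a root of $D=(1+\vartheta^2)\|b\|^2$. By (11), the convex cone
$$\mathcal C=\{x\ne0:\ \mathrm{loss}(x)\le(1+2\vartheta^2)\|b\|^2/(2ak\Lambda)\}$$
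contains a direction within angle $n^{-c}$ of $w$. Being nonempty, it also contains $w^+$.

Apply Lemma 4(ii) at $t$. Every $w+\Delta\in\mathcal C$ with $\Delta\perp w$ and $\|\Delta\|\le1/\log n$ satisfies
$$\big|\|\Delta^\perp\|-s\big|+|\eta|\le C\vartheta s,\qquad \mathrm{Gap}(w+\Delta)\ge(1-C\vartheta^2)\|b\|^2/(2a).\tag{12}$$
In particular, none has $\|\Delta\|=1/\log n$. Since $\mathcal C$ is connected, (12) covers all of its directions. For the direction $w^+$ we have $\|\Delta\|=\tan\theta$. Letting $\vartheta\to0$ after $n\to\infty$ proves both claims.

**Theorem 2.** The upper bound follows from Lemma 4(iii), (11) and the same connectedness argument.

For the lower bound, append $j=\lceil D\rceil$ artificial rows $(k-\sqrt{D/j})\,w+\Pi_2G_i$, with $G_i$ standard Gaussian. Then $\|b\|^2=D$. The preceding argument produces $\Delta\perp w$ with $\|\Delta\|\ge s/2$ and $\mathrm{Gap}(w+\Delta)\le D/a$.

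Removing the artificial rows can only decrease the gap. The original gap is convex and vanishes at $w$. So $w+c\Delta$ has loss at most $\varepsilon$ for a small constant $c$.

**General norms.** The bounds above are uniform over polyhedral norms. They also hold simultaneously for all $t\le n^{-\varkappa/4}$ that solve the relevant equation up to a factor $1\pm1/n$, since it is enough to treat those with the largest and the smallest $s(t)$. In Theorem 2, replacing $\varepsilon$ by $\varepsilon/2$ or $2\varepsilon$ changes only the constants.

Now fix $n$ and approximate $\psi$ uniformly on the sphere by polyhedral norms. By the uniqueness and absence of atoms in A.1, the quantities $w,w^+,\lambda,m,N$ converge almost surely. Hence $\beta,\tau,b$ converge, and $s(\cdot)$ and $D(\cdot)$ converge locally uniformly. Fatou's lemma transfers both theorems to $\psi$. ∎

## B GMM for Various Structures

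We evaluate $D$ at admissible $t$, where errors of size $Lt^2(\sqrt n+nt^2)$ are $o(D)$. Properties (R1) and (R4), and the counting estimates below, pass to non-polyhedral norms by the approximation just used.

### B.1 Max-margin classifier

Here $z=\tau w$, so $\tau\asymp\sqrt n$ and $k=\tau/\Lambda\ge c$. We have $P(v)=Jv$, where $J=1-\tau/\|v\|=\beta/(\beta+\tau)$ lies in $[c,1-c]$. So $d_t=Jth'$ up to a vector of norm $L(t+\sqrt n\,t^2)$, and (R4) gives $Jp=(1+o(1))m$. Therefore
$$D=(1+o(1))\,m\,\frac{1-J}{J}\,s^2=(1+o(1))(p-m)s^2.$$
This proves Corollary 2. ∎

### B.2 Sparse classifier

By Lemma 2(b) and the assumption on $w^\star$, we may assume $\|v\|_4^4\le Cn$. Apply (T5) to the points $(u_l,h_l)$. It shows that the numbers $|v_l|$ obey the analogue of (R2) around every threshold $\tau'\asymp1$, with a density $N_v\asymp n$.

Let $\mathrm{soft}$ denote soft thresholding at $\tau'$, and put $d^0=\mathrm{soft}(v+th')-\mathrm{soft}(v)$. The calculation made for the rows in A.4 gives
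$$\mathbb E\langle d^0,th'-d^0\rangle=C_*N_vt^3+o(D),\qquad \mathbb E\langle d^0,th'\rangle=t^2\|\mathrm{soft}(v)\|_0+o(D).\tag{13}$$

*Proof of Corollary 3.* Here $\tau'=\tau$ and
$$P(v)=J\,\mathrm{soft}(v),\qquad J=1-\tau\varrho\sqrt p/\|\mathrm{soft}(v)\|.$$
The inequalities $c\sqrt n\le\|z\|\le2\tau\sqrt p$ and $\beta^2\le\|\mathrm{soft}(v)\|^2\le\|v\|_4^4/\tau^2$ give $\tau\asymp1$. So $J\ge c$ and $(1-J)/J\asymp\varrho$. Hölder's inequality gives $\|w\|_1\ge\|w\|_4^{-2}\ge c\sqrt n$, and hence $k\ge c$.

By (R4), $\|P\|$ changes by at most $L(t+\sqrt n\,t^2)$ between $v$ and $v+th'$. Thus $d_t-Jd^0$ is a multiple of $w'$ of that size. By the overlap bounds, it affects $\|d_t\|^2$ and $\langle d_t,th'\rangle$ only by $o(D)$. Comparing (13) with (7) gives
$$(J\|w\|_0-m)t^2=o(D),\qquad \beta^2s^2=(1+o(1))Jmt^2.$$
Also $N'=(1+o(1))N_v\beta/(J\sqrt m)$. The first term of $D$ is therefore
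$$\frac m{\beta^2}\Big(J(1-J)\,\mathbb E\|d^0\|^2+JC_*N_vt^3\Big)+o(D)=m\,\frac{1-J}J\,s^2+\sqrt J\,C_*N's^3+o(D).$$
Replacing $\sqrt J$ by $1$ changes this by $o(1)$ times the quadratic term, and $m\frac{1-J}{J}s^2=(\|w\|_0-m)s^2+o(D)$. This proves (2) and the stated order of $\theta$. For $\varrho=0$ we have $J=1$, which gives (1). ∎

*Proof of Lemma 1.* Here $D\asymp nt^3$. By the counting estimate, overwhelmingly at least $c_1nt$ coordinates have $w_l=0$ and $|(d_t)_l|\ge t$.

Restrict (AO) to the closed set of $\Delta$ with at most $c_1nt/3$ nonzero coordinates outside the support of $w$. Each such $\Delta$ vanishes on a set $H$ of $\lceil c_1nt/2\rceil$ of the coordinates just found. On $H$ we have $\Delta^\perp=-\eta u'$, and $\|u'_H\|\le Ct^{1/4}$ by the fourth moment bounds.

In the proof of Lemma 4(ii), $\|(\xi-d_t)_H\|=o(\sqrt D)$, because $|t'-t|\le Ct^2$ and $\|z\|_\infty\le C$. So $cD\le\|\xi_H\|^2\le LD$, and
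$$\langle\xi,\Delta^\perp\rangle\le\sqrt{\|\xi\|^2-cD}\;\|\Delta^\perp\|+o(\sqrt D)\,|\eta|.$$
On the restricted set, the bound in Lemma 4(ii) thus improves by $c\|\Delta^\perp\|/s$, with $c$ independent of $\vartheta$. For small $\vartheta$, this and (12) exclude the restricted set from $\mathcal C$. So $w^+$ has more than $c_1nt/3\asymp(n\|b\|)^{2/3}$ new coordinates. ∎

### B.3 Binary classifier

Here $z=\mathrm{soft}(v)$ at the threshold $\tau'=\beta\|w\|_\infty\ge c$, which is determined by $\|z\|_1=\tau$. The bounds $\|z\|\ge c\sqrt n$ and $\|v\|_4^4\le Cn$ show that $\tau'\le C$ and that $|z_l|\ge c$ for at least $cn$ coordinates. Hence $k=\|w\|_\infty\|z\|_1/\Lambda\ge c$.

Only $L(nt+\sqrt n)$ coordinates are within $Lt$ of the threshold. If the threshold is held fixed, adding $th'$ therefore changes $\|\mathrm{soft}(v)\|_1$ by at most $L(\sqrt n\,t+nt^2)$. Restoring the constraint $\|z\|_1=\tau$ moves the threshold by at most $L(t/\sqrt n+t^2)$.

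This move changes $\langle d_t,\zeta\rangle$ by at most
$$L(t/\sqrt n+t^2)(\sqrt n\,t+nt^2)=o(D),$$
as one sees by summing separately over the coordinates near the threshold and those that stay above it. The remaining coordinates contribute zero.

So (13) gives $\mathbb E\langle d_t,\zeta\rangle=C_*N_vt^3+o(D)$. We also have $\beta^2s^2=(1+o(1))mt^2$ and $N'=(1+o(1))N_v\beta/\sqrt m$. Thus $D=(1+o(1))C_*(N+N')s^3$, which proves Corollary 4. ∎

## C Mathematical Tools

Below, $G,g,h,h'$ have independent standard normal entries.

**(T1) Gordon's inequality** (see [15]). For compact index sets, a continuous function $\phi$, and linear maps $\Pi_1,\Pi_2$,
$$\mathbb P\Big(\min_x\max_y\,\langle\Pi_1y,G\Pi_2x\rangle+\phi(x,y)<0\Big)\le2\,\mathbb P\Big(\min_x\max_y\,\|\Pi_2x\|\langle g,\Pi_1y\rangle+\|\Pi_1y\|\langle h,\Pi_2x\rangle+\phi(x,y)\le0\Big).$$

**(T2) Kac–Rice formula for a linear system** [16]. Let $(M,y)$ be jointly Gaussian, with $M$ square and almost surely invertible. Suppose that $Mx-y$ has a non-degenerate density $p_x$ for all $x$ in an open set $O$. Then, for $\Phi\ge0$,
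$$\mathbb E\big[\Phi\,\mathbf 1\{M^{-1}y\in O\}\big]=\int_O p_x(0)\,\mathbb E\big[\Phi\,|\det M|\ \big|\ Mx=y\big]\,dx.$$

**(T3) Maurey–Pisier inequality** [17]. If $\Phi$ is 1-Lipschitz and $l\ge1$, then
$$\|\Phi(h\cos x+h'\sin x)-\Phi(h)\|_{L^l}\le C\sqrt l\,|x|.$$

**(T4) Meyer's inequality** [18]. If $\Phi:\mathbb R^p\to\mathbb R^p$ is Lipschitz and $l\ge2$, then
$$\big\|\langle h,\Phi(h)\rangle-\operatorname{div}\Phi(h)\big\|_{L^l}\le C_l\,\big\|\,\|\Phi(h)\|+\|\nabla\Phi(h)\|_F\big\|_{L^l},$$
with $C_l$ independent of $p$. Since $l$ is arbitrary, this gives an overwhelming bound at the cost of a factor $L$.

**(T5) Vapnik–Chervonenkis inequality.** For $O(n)$ independent points in the plane, overwhelmingly the number of points in every half-plane is within $\sqrt n\log n$ of its expectation.
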